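\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{asp}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\begin{document}
\title{Parallel Linearized ADMM for Integer Programming\\ with Sequential Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linearized alternating direction method of multipliers (ADMM) can update all blocks of a nonconvex problem in parallel. Its known guarantees need a proximal parameter above the global Lipschitz constant, whereas a sequential method needs only the constant of one block. On an integer program this affects the answer, because a large proximal parameter can make every feasible point a fixed point. We show that a small penalty removes the gap for integer least squares with integrally convex blocks, a class that contains all binary quadratic programs. For almost every matrix, all but finitely many proximal parameters above the largest block constant, and every sufficiently small penalty, the parallel algorithm terminates from every initial point. For scalar blocks the same holds on every instance with almost every choice of blockwise parameters, and these can be chosen so that the output is a coordinatewise minimizer. The block constant is optimal. We also give explicit polynomial bounds in a regime where the proximal parameters do not grow with the number of blocks.
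\end{abstract}

\section{Introduction}

Symbol detection, weight quantization and graph partitioning all ask for an integer vector that makes a quadratic loss small. ADMM is a popular heuristic for such problems \cite{TMBB,Huang}, since it handles integrality by simple rounding steps. Liu, Shen and Gu \cite{LSG} introduced a multi-block linearized ADMM whose nonsmooth blocks are updated in parallel. Their convergence theorem allows these blocks to be almost arbitrary, and they name integer programming as an application. They describe linearization as a trade of more iterations for cheaper ones.

On an integer program the trade has a second cost. The proximal parameter determines the fixed points, and larger values admit worse ones. With $K$ blocks, the value that guarantees descent of a parallel step can be $K$ times the value needed for a sequential step. We ask whether the algorithm really has to pay this cost.

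\subsection{Main problems}

We consider the integer program
\begin{equation}\label{eq:prob}
\mbox{minimize}\quad \Phi(x)=\sum_{i=1}^K f_i(x_i)+\frac12\|Ax-b\|^2,
\end{equation}
where $x_i\in\Z^{p_i}$ and $A=[A_1,\dots,A_K]\in\R^{n\times p}$. We split it as in the numerical experiment of \cite{LSG}:
\begin{equation}\label{eq:split}
\begin{array}{ll}
\mbox{minimize} & \sum_{i=1}^K f_i(x_i)+\frac12\|y-b\|^2\\
\mbox{subject to} & A_1x_1+\dots+A_Kx_K-y=0.
\end{array}
\end{equation}

\begin{asp}\label{asp}
Each $f_i:\Z^{p_i}\to\R\cup\{+\infty\}$ is integrally convex (Definition \ref{def:ic}), and its domain $X_i$ is finite and nonempty.
\end{asp}

The assumption holds for an \emph{arbitrary} function on an arbitrary nonempty subset of $\{0,1\}^{p_i}$, and for a convex function on a finite integer interval.

Let $L_i$ be the proximal parameter of block $i$. A linearized step that changes only block $i$ decreases $\Phi$ if $L_i>\|A_i\|^2$. Our question is the following.
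\begin{quote}
\emph{Can the parallel algorithm terminate from every initial point when each $L_i$ only exceeds $\|A_i\|^2$?}
\end{quote}

\subsection{Related Works}

For problem \eqref{eq:split}, Theorem 1 of \cite{LSG} requires a penalty $\beta\ge75$ and a common proximal parameter $L_x\ge\beta\|A\|^2+7$. Other analyses of nonconvex proximal and Jacobi-type ADMM, such as \cite{BN,MM}, also take the penalty large. The recent parallel method of \cite{MMS} adapts its step sizes blockwise. It assumes convex nonsmooth terms and averages successive points, so it does not apply to integer variables.

The closest result on discrete sets is that of Huang et al.\ \cite{Huang}. For a convex loss with Lipschitz constant $L$, they show that ADMM reaches fixed points of projected gradient descent with proximal parameter above $\sqrt2L$. They also ask whether ADMM is better than projected gradient descent, and give numerical evidence that it is. The tight analysis of Themelis and Patrinos \cite{TP} lowers the threshold for convex losses to $L$. In \eqref{eq:prob} this is still the global constant $\|A\|^2$. Blockwise optimal points are obtained in \cite{WZPGW}, but by sequential updates.

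Oscillation under simultaneous updates is classical for threshold networks \cite{GO}. The usual remedy is to draw, at every iteration, a random set of blocks that may move \cite{MAS,Shotgun}. Swenson, Murray and Kar \cite{SMK} prove that continuous-time best-response dynamics reach a pure equilibrium in almost every potential game from almost every initial condition. Our theorem is related in spirit, but it concerns a discrete-time iteration and all initial points. For binary variables the iteration resembles the optimizer Bop \cite{Bop}, proposed on empirical grounds, which flips a weight when an averaged gradient passes a threshold.

Two ideas in our proofs come from control theory. The geometric weights in Theorem \ref{thm:energy} are a multiplier in the style of Zames and Falb \cite{ZF}, and Definition \ref{def:res} is an eigenvector test for observability in the style of Hautus \cite{Hautus}.

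\subsection{Contribution}

\begin{itemize}
\item \textbf{Sequential step sizes in parallel:} We answer the question positively for generic data or generic step sizes, provided the penalty is small (Theorems \ref{thm:main} and \ref{thm:generic}). No block is ever scheduled, sampled or held back. With the same step sizes, proximal gradient descent can cycle.
\item \textbf{A descent inequality for small penalties:} For every $\beta\le1$, the algorithm satisfies the summed descent inequality of proximal gradient descent, up to one initial term (Theorem \ref{thm:energy}).
\item \textbf{Explicit bounds:} For $K$ binary variables and columns of norm at most one, proximal parameters of size at most $8n$ suffice with high probability, whatever $K$ is. The inverse penalty and the iteration count are polynomial (Theorem \ref{thm:explicit}).
\item \textbf{Sharpness:} The constant $\|A_i\|^2$ cannot be lowered. None of genericity, the small penalty and integral convexity can be dropped.
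\end{itemize}

\subsection{Outline}

Section \ref{sec:pre} fixes notation and definitions. Section \ref{sec:main} states the algorithm and the results. Section \ref{sec:disc} gives the sharpness examples and applications, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_S$ for the submatrix formed by the blocks in $S$. We put
\[
X=\prod_iX_i,\qquad f(x)=\sum_if_i(x_i),\qquad r(x)=Ax-b,\qquad \rho=\max_{x\in X}\|r(x)\|.
\]
The proximal parameters are $L_i=L_xd_i$, with $L_x>0$ and weights $d\in(0,\infty)^K$. We set $\|\delta\|_L^2=\sum_iL_i\|\delta_i\|^2$.

\subsection{Definition}

\begin{defi}[\textbf{Integral Convexity} \cite{FT}]\label{def:ic}
A \emph{rounding} of $w\in\R^q$ is a random vector $Z\in\Z^q$ with $\E Z=w$ and $\|Z-w\|_\infty<1$. A function $\varphi:\Z^q\to\R\cup\{+\infty\}$ is \emph{integrally convex} if
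\[
\tilde\varphi(w)=\min\{\E\varphi(Z):Z\mbox{ is a rounding of }w\}
\]
is convex on $\R^q$.
\end{defi}

\begin{rem}
We have $\tilde\varphi=\varphi$ on $\Z^q$. If the domain lies in $\{0,1\}^q$, then $\tilde\varphi$ is the convex envelope of $\varphi$. If $q=1$, it is the linear interpolant. This gives the examples after Assumption \ref{asp}. The class also contains the $L^\natural$-convex and $M^\natural$-convex functions \cite{Murota}.
\end{rem}

\begin{defi}[\textbf{Stationary Point}]
For $x,z\in X$ and $u\in\R^n$, let
\begin{align*}
G(x,z;u)&=f(x)-f(z)-\ip{u}{A(z-x)}-\tfrac12\|z-x\|_L^2,\\
\kappa(x,u)&=\max_{z\in X}G(x,z;u).
\end{align*}
The point $x$ is \emph{stationary} if $\kappa(x,r(x))=0$.
\end{defi}

The function $\kappa(x,\cdot)$ is nonnegative, convex and continuous. Stationary points are the fixed points of proximal gradient descent, as in \cite{Huang}. Their set shrinks as the $L_i$ decrease.

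\begin{defi}[\textbf{Resonance}]\label{def:res}
Two distinct blocks $i,j$ are \emph{adjacent} if $A_i\T A_j\ne0$. A \emph{direction} in block $i$ is a pair $\mu=(i,\Delta)$ with $\Delta\in\Z^{p_i}\setminus\{0\}$. We attach to it
\[
a_\mu=A_i\Delta,\qquad \nu_\mu=\tfrac12d_i\|\Delta\|_1 .
\]
The pair $(A,d)$ is \emph{resonant} if there is a finite list of directions, with repetitions allowed, such that:
\begin{enumerate}
\item the blocks in the list form a connected set under adjacency;
\item the matrix $H=\sum_\mu a_\mu a_\mu\T/\nu_\mu$ has an eigenvector $v$ with positive eigenvalue for which
\begin{equation}\label{eq:res}
\ip{v}{a_\mu}/\nu_\mu=\ip{v}{a_{\mu'}}/\nu_{\mu'}
\end{equation}
for two members $\mu,\mu'$ of the list that lie in different blocks.
\end{enumerate}
Otherwise $(A,d)$ is \emph{nonresonant}.
\end{defi}

\begin{rem}
Resonance does not involve $f$, $b$ or $L_x$. Two equal nonzero columns in different blocks with equal weights give the simplest example.
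\end{rem}

\section{Linearized ADMM with a small penalty}\label{sec:main}

\subsection{Updating rules}

\begin{algorithm}[t]
\caption{Parallel linearized ADMM of \cite{LSG} for problem \eqref{eq:split}}\label{alg}
\begin{algorithmic}
\FOR{$k=0,1,2,\dots$}
\STATE $u^k=\gamma^k+\beta(Ax^k-y^k)$
\FOR{$i=1,\dots,K$ \textbf{in parallel}}
\STATE $x_i^{k+1}\in\arg\min_{\xi}\big\{f_i(\xi)+\ip{u^k}{A_i\xi}+\frac{L_i}2\|\xi-x_i^k\|^2\big\}$
\ENDFOR
\STATE $y^{k+1}=(b+\gamma^k+\beta Ax^{k+1})/(1+\beta)$
\STATE $\gamma^{k+1}=\gamma^k+\beta(Ax^{k+1}-y^{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $d=(1,\dots,1)$, Algorithm \ref{alg} is Algorithm 2 of \cite{LSG} with $L_y=1$. For other weights it is the same algorithm in the variables $\sqrt{d_i}\,x_i$. Its $x$-step maximizes $G(x^k,\cdot\,;u^k)$, and ties may be broken in any way.

After one iteration, $x^k\in X$ and $y^k=b+\gamma^k$. We therefore assume that this holds at $k=0$, and call the resulting sequence a \emph{run}. Write
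\[
r^k=r(x^k),\qquad \delta^k=x^{k+1}-x^k,\qquad \gamma^{-1}=(1+\beta)\gamma^0-\beta r^0 .
\]
For all $k\ge0$ the updates give
\begin{equation}\label{eq:rec}
(1+\beta)\gamma^k=\gamma^{k-1}+\beta r^k,\qquad u^k=(1-\beta)\gamma^k+\beta r^k=2\gamma^k-\gamma^{k-1},
\end{equation}
and hence
\begin{equation}\label{eq:line}
\gamma^k-r^k=\frac{\gamma^{k-1}-r^k}{1+\beta},\qquad u^k-r^k=(1-\beta)(\gamma^k-r^k).
\end{equation}
For $\beta=1$ we have $u^k=r^k$, and the $x$-iteration is proximal gradient descent. For small $\beta$ the vector $u^k$ moves slowly. Indeed, if $\beta\le1$ and $\|\gamma^0\|\le\rho$, then $\|\gamma^k\|\le\rho$ for all $k\ge0$, and for $k\ge1$
\begin{equation}\label{eq:slow}
\|u^k-u^{k-1}\|=\beta\|(1-\beta)(r^k-\gamma^k)+r^k-r^{k-1}\|\le4\beta\rho .
\end{equation}

A run \emph{terminates} if $x^k$ is eventually equal to some $x^*$. In that case \eqref{eq:line} shows that $\gamma^k$ and $u^k$ tend to $r(x^*)$, and $y^k$ to $Ax^*$, at a linear rate. Since $\kappa(x^*,u^k)=0$ for large $k$, the point $x^*$ is stationary.

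\subsection{Convergence analysis}

The first result needs no genericity.

\begin{thm}\label{thm:energy}
Let Assumption \ref{asp} hold and let $0<\beta\le1$. For every run and all $0\le k_0<k_1$,
\[
\Phi(x^{k_1})+\frac12\sum_{k=k_0}^{k_1-1}\big(\|\delta^k\|_L^2-\|A\delta^k\|^2\big)\le\Phi(x^{k_0})+\frac{1-\beta}{\beta}\,\kappa(x^{k_0},\gamma^{k_0-1}).
\]
\end{thm}
\begin{proof}
See Appendix \ref{pf:energy}.
\end{proof}

If $L_i>\|A_i\|^2$ for all $i$, a summand with $\delta^k\ne0$ is positive unless two adjacent blocks move together. Simultaneous moves are thus the only obstacle to termination. Our main theorem removes this obstacle.

\begin{thm}\label{thm:main}
Let Assumption \ref{asp} hold and let $(A,d)$ be nonresonant. For all but finitely many
\[
L_x>\max_i\|A_i\|^2/d_i
\]
there are $\beta_0>0$ and $C<\infty$ with the following property. If $0<\beta\le\beta_0$, then every run of Algorithm \ref{alg} terminates at a stationary point $x^*$, and
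\[
x^k=x^*\quad\mbox{for all } k\ge C\beta^{-1}\log(2+\|\gamma^0\|).
\]
\end{thm}
\begin{proof}
We outline the argument here and give it in full in Appendix \ref{pf:main}. As $\beta\to0$, the multiplier follows a broken line, and blocks move when it meets certain hyperplanes. By Theorem \ref{thm:energy}, an endless trajectory must meet hyperplanes of two adjacent blocks at the same instant infinitely often. These coincidences are linear equations with coefficients affine in $L_x$. If arbitrarily long systems of them are solvable for infinitely many $L_x$, they are solvable with $L_x$ an indeterminate. A recurrence argument then produces an invariant subspace, and letting $L_x\to\infty$ produces an eigenvector satisfying \eqref{eq:res}.
\end{proof}

\begin{thm}\label{thm:generic}
With respect to Lebesgue measure:
\begin{enumerate}
\item[(i)] for every $d$, the pair $(A,d)$ is nonresonant for almost every $A$;
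\item[(ii)] if all $p_i=1$, then for every $A$ the pair $(A,d)$ is nonresonant for almost every $d$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{pf:generic}.
\end{proof}

Part (i) covers the single parameter $L_x$ of \cite{LSG} and, almost surely, Gaussian matrices. Part (ii) gives a statement about every instance.

\begin{cor}\label{cor}
Let Assumption \ref{asp} hold with all $p_i=1$, and let $A$ and $b$ be arbitrary. The conclusion of Theorem \ref{thm:main} holds for almost every $(L_1,\dots,L_K)$ with $L_i>\|A_i\|^2$.

Suppose also that $L_i<\|A_i\|^2+2\omega$ for all $i$, where distinct values of $\Phi$ on $X$ differ by at least $\omega>0$. Then no change of a single coordinate of $x^*$ decreases $\Phi$.
\end{cor}
\begin{proof}
See Appendix \ref{pf:cor}.
\end{proof}

\subsection{Explicit parameters}

The constants in Theorem \ref{thm:main} come from a compactness argument. Explicit constants are available if we allow up to $2n$ variables to move together.

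\begin{thm}\label{thm:explicit}
Let $X=\{0,1\}^K$, $f_i(x_i)=c_ix_i$ and $\max_i\|A_i\|=1$. Put
\[
\Lambda=\max_{|S|\le2n}\|A_S\|^2\in[1,2n],
\]
and draw $L_1,\dots,L_K$ once, independently and uniformly from $[2\Lambda,4\Lambda]$. Let $0<\varepsilon<1$ and $0<\beta\le\varepsilon/(128nK^2\rho)$. Start from a minimizer $x^0$ of $f$, with $\gamma^0=\beta r^0/(1+\beta)$. With probability at least $1-\varepsilon$, the run makes at most $\rho^2/\Lambda$ flips and terminates within
\[
O\Big(\frac{\rho^2}{\beta}\Big(K+\log\frac{2\rho}{\varepsilon}\Big)\Big)
\]
iterations. The implied constant is absolute.
\end{thm}
\begin{proof}
See Appendix \ref{pf:explicit}.
\end{proof}

Here $\frac12\le\rho\le K+\|b\|$. For unit columns the global constant satisfies $\|A\|^2\ge K/n$, while $L_i\le8n$ for every $K$.

\section{Discussion}\label{sec:disc}

\subsection{Sharpness of the hypotheses}

The examples below use the fact that a run can terminate only at a stationary point.

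\begin{exa}[The block constant]
Take $X=\{0,1\}$, $f=0$, $A=1$ and $b=\frac12$. If $L_1<1=\|A_1\|^2$, neither point is stationary. So no run terminates, whatever $\beta$ is.
\end{exa}

\begin{exa}[Nonresonance]\label{ex:res}
Take $X=\{0,1\}^K$, $f=0$, $A=(1,\dots,1)$, $b=K/2$ and a common parameter $L_x<K=\|A\|^2$. Start from $x^0=0$ and break ties in the same way in all blocks. All coordinates then stay equal, and neither constant vector is stationary. The run does not terminate for any $\beta$.
\end{exa}

\begin{exa}[The small penalty]\label{ex:beta}
Keep these data, and take any $L_i\le2$ and $\beta>4/(3K-2)$. Suppose $x^k$ is a constant vector and $\gamma^k=\frac{\beta}{2+\beta}r^k$. Then $u^k=\frac{3\beta}{2+\beta}r^k$ has the sign of $r^k$ and modulus greater than $1$, so all variables flip. By \eqref{eq:rec}, the same relation holds at $k+1$. This is a cycle of period two.
\end{exa}

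\begin{exa}[Integral convexity]
Take $X=\{0,1,2\}$, $f(0)=f(2)=0$, $f(1)=\frac18$ and $A=b=1$. Let $1<L_1<\frac74$, $\beta<\frac1{16}$ and $x^0=\gamma^0=0$. The points $0$ and $2$ are not stationary. A step from $0$ to $1$ needs $u^k\le-L_1/2-\frac18$. By \eqref{eq:slow}, $u^{k+1}<-L_1/2+\frac18$, so the next iteration leaves $1$. A step from $2$ to $1$ is symmetric. The run does not terminate.
\end{exa}

\subsection{What parallel linearization costs}

Example \ref{ex:res} shows that the global constant is necessary for a theorem covering all data and all admissible parameters. Corollary \ref{cor} shows that this necessity is fragile. On the same instance, almost every choice of $L_i\in(1,2)$ works once $\beta$ is small. By Example \ref{ex:beta} with $K\ge3$, all these choices fail for proximal gradient descent and for large penalties. The gain therefore comes from the multiplier. This gives one precise sense in which ADMM is better than projected gradient descent, a comparison raised in \cite{Huang}.

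The result concerns termination and the quality of the output. It does not assert a speedup over sequential search. A general polynomial bound in Corollary \ref{cor} should not be expected, since finding a locally maximal weighted cut is PLS-complete \cite{SY}. Knowledge of $\beta_0$ and $C$ is not needed, however. One can run $j2^j$ iterations with $\beta=2^{-j}$ from a fixed initial point, for $j=1,2,\dots$, until the last iterate is stationary. Under the hypotheses of Theorem \ref{thm:main}, this procedure stops.

\subsection{Application}

\subsubsection{Binary quadratic programs}

Adding a multiple of $\sum_i(x_i^2-x_i)$ puts any quadratic function on $\{0,1\}^K$ in the form \eqref{eq:prob}. Corollary \ref{cor} then yields a point that no single flip improves.

For maximum cut, let $A$ be the unsigned edge--vertex incidence matrix of a graph, let $b$ be the all-ones vector, and let $f=0$. Then $2\Phi$ counts the uncut edges and $\|A_i\|^2=\deg i$. On a $D$-regular graph, $\|A\|^2=2D$ and $|\ip{A_i}{r(x)}|\le D$. Thus for $L_x\ge\|A\|^2$ every cut is stationary, including the empty cut. In contrast, on any graph, almost every choice of $L_i\in(\deg i,\deg i+1)$ with small $\beta$ makes every run end at a locally maximal cut. Such a cut contains at least half of the edges.

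\subsubsection{Combinatorial blocks}

A block may be the incidence vector of a path, a matching or a schedule, with an arbitrary cost, and the blocks may interact through a quadratic penalty on shared resources. Assumption \ref{asp} then holds. For almost every resource matrix, the lower bound on $L_x$ is set by a single block and does not grow as blocks of the same norm are added.

\section{Conclusion}\label{sec:concl}

On integer least squares with integrally convex blocks, parallel linearized ADMM generically admits the step sizes of a sequential method. This happens at small penalties, outside the range of the usual nonconvex analysis. Our proof uses the least-squares loss, for which the multiplier moves along straight lines. Other losses, and useful estimates of $\beta_0$ beyond Theorem \ref{thm:explicit}, remain open.

\section{Appendix}

\begin{lemma}\label{lem:round}
Let Assumption \ref{asp} hold. Let $x,z\in X$, and let $\Delta^1,\dots,\Delta^J\in\Z^p$ have sum $z-x$, where $J\ge1$. For every $u$,
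\[
f(x)-f(z)-\ip{u}{A(z-x)}-\frac12\sum_{j=1}^J\|\Delta^j\|_L^2\le J\kappa(x,u).
\]
\end{lemma}
\begin{proof}
Put $w=x+(z-x)/J$. Applying integral convexity in each block gives a rounding $Z$ of $w$ with
\[
\E f(Z)\le f(x)+\big(f(z)-f(x)\big)/J.
\]
In particular $Z\in X$ almost surely. Let $q$ be the linear interpolant of $s\mapsto s^2$ on $\Z$, which is convex. Each coordinate $Z_c$ takes only the values $\lfloor w_c\rfloor$ and $\lceil w_c\rceil$. Hence
\[
\E(Z_c-x_c)^2=q(w_c-x_c)\le\frac1J\sum_j(\Delta^j_c)^2 .
\]
The left side of the claim is therefore at most $J\,\E G(x,Z;u)\le J\kappa(x,u)$.
\end{proof}

The \emph{slacks} of $x\in X$ are the affine functions
\begin{equation}\label{eq:slack}
\sigma_{i,\xi}(u)=f_i(\xi)-f_i(x_i)+\ip{u}{A_i(\xi-x_i)}+\frac{L_i}2\|\xi-x_i\|_1,\qquad \xi\in X_i\setminus\{x_i\}.
\end{equation}

\begin{lemma}\label{lem:slack}
Under Assumption \ref{asp}, if $\kappa(x,u)=0$, then all slacks of $x$ are nonnegative at $u$. If all slacks of $x$ are positive at $u$, then $x$ is the only maximizer of $G(x,\cdot\,;u)$.
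\end{lemma}
\begin{proof}
For the first claim, write $\xi-x_i$ as a sum of $\|\xi-x_i\|_1$ signed unit vectors and apply Lemma \ref{lem:round}. For the second, integer vectors satisfy $\|\Delta\|^2\ge\|\Delta\|_1$. So $G(x,z;u)\le-\sum_{i:z_i\ne x_i}\sigma_{i,z_i}(u)<0$ for $z\ne x$.
\end{proof}

\begin{lemma}\label{lem:rest}
If $\beta\le\frac12$ and $x^{k-3}=x^{k-2}=x^{k-1}=x^k=x$, then $\kappa(x,\gamma^{k-1})=0$.
\end{lemma}
\begin{proof}
Put $w=\gamma^{k-1}-r(x)$. By \eqref{eq:line},
\[
u^{k-2}-r(x)=(1-\beta^2)w,\qquad u^{k-3}-r(x)=(1-\beta)(1+\beta)^2w.
\]
Since $1-\beta^2\le1\le(1-\beta)(1+\beta)^2$, the point $\gamma^{k-1}$ lies between $u^{k-2}$ and $u^{k-3}$. The convex nonnegative function $\kappa(x,\cdot)$ vanishes at both of them.
\end{proof}

We now set up the algebraic part of the proof. A \emph{chain} is a finite or infinite sequence $z^0,z^1,\dots$ in $X$ in which every step $z^{e-1}\to z^e$ strictly decreases $\Phi$ or changes two adjacent blocks. Its length is its number of steps. Let $I_e$ be the set of blocks changed at step $e$. For $i\in I_e$, let $a_{e,i}$ and $\nu_{e,i}$ be the quantities attached to the direction $(i,z_i^e-z_i^{e-1})$, and put
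\[
\alpha_{e,i}=f_i(z^e_i)-f_i(z_i^{e-1})+\ip{r(z^{e-1})}{a_{e,i}}.
\]
Given a parameter $t$, consider the homogeneous linear system
\begin{align}
v_e&=v_{e-1}-s_e\sum_{i\in I_e}a_{e,i},\label{eq:t1}\\
0&=\ip{v_{e-1}}{a_{e,i}}+s_e(\alpha_{e,i}+t\nu_{e,i})\qquad(i\in I_e).\label{eq:t2}
\end{align}
Its unknowns are the $n$-vectors $v_0,v_1,\dots$ and the scalars $s_1,s_2,\dots$. A solution is \emph{proper} if no $s_e$ is zero.

\begin{lemma}\label{lem:chain}
If $(A,d)$ is nonresonant, there is an $N$ such that, for all but finitely many $t\in\R$, no chain of length $N$ has a proper real solution.
\end{lemma}
\begin{proof}
\emph{1. Passing to an indeterminate.} Let $\F=\R(t)$ be the field of rational functions, and extend $\ip\cdot\cdot$ bilinearly to $\F^n$. Call a finite chain \emph{formal} if it has a proper solution over $\F$.

Suppose a finite chain is not formal. A vector space over an infinite field is not a finite union of proper subspaces, so some $s_e$ vanishes on the whole solution space. The linear form $s_e$ is then an $\F$-linear combination of the equations. Hence $s_e=0$ in every real solution, unless $t$ is one of the finitely many poles of the coefficients. There are finitely many chains of each length. It therefore suffices to show that formal chains have bounded length.

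\emph{2. A recurrent chain.} Suppose they do not. Segments of formal chains are formal and $X$ is finite. By K\"onig's lemma, there is an infinite chain whose finite segments are all formal. Such chains form a closed, shift-invariant subset of $X^{\mathbb N}$. By Birkhoff's theorem, a continuous self-map of a nonempty compact metric space has a recurrent point \cite{Furstenberg}. So we may fix such a chain in which every initial segment reappears arbitrarily late.

Since $\Phi$ cannot decrease forever, some step $e^*$ changes two adjacent blocks $i,j$. Consider the adjacency graph on the blocks that change somewhere in the chain, and let $S$ be its component containing $i$ and $j$. Let $V\subset\R^n$ be the span of all $a_{e,l}$ with $l\in I_e\cap S$, and let $V_\F$ be its span over $\F$. For $l\in I_e\setminus S$, the vector $a_{e,l}$ is orthogonal to $V$.

\emph{3. An invariant subspace.} On $V_\F$ define
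\[
\ell_{e,l}(v)=\frac{\ip{v}{a_{e,l}}}{\alpha_{e,l}+t\nu_{e,l}},\qquad T_ev=v+\sum_{l\in I_e\cap S}\ell_{e,l}(v)\,a_{e,l}.
\]
Let $W_N$ be the subspace of those $v\in V_\F$ that satisfy
\begin{equation}\label{eq:tie}
\ell_{e,l}(T_{e-1}\cdots T_1v)=\ell_{e,l'}(T_{e-1}\cdots T_1v)\qquad(l,l'\in I_e\cap S)
\end{equation}
for $1\le e\le N$. These subspaces decrease with $N$. So there is $N_0\ge e^*$ such that every element of $W=W_{N_0}$ satisfies \eqref{eq:tie} for all $e$.

Take a proper solution over $\F$ for the first $N_0$ steps, and let $\pi$ be the matrix of the orthogonal projection onto $V$. By \eqref{eq:t2}, $\ell_{e,l}(\pi v_{e-1})=-s_e$ for $l\in I_e\cap S$. By \eqref{eq:t1}, $\pi v_e=T_e\pi v_{e-1}$. Hence $\pi v_0\in W$, and $\pi v_0\ne0$ because $s_{e^*}\ne0$. Thus $W\ne\{0\}$.

Choose $P\ge e^*$ with $z^{P+e}=z^e$ for $0\le e\le N_0$, and so large that every direction used by the chain occurs in the first $P$ steps. Put $T=T_P\cdots T_1$. Each $v\in W$ satisfies \eqref{eq:tie} for $P<e\le P+N_0$, which says that $Tv\in W_{N_0}$. So $W$ is invariant under $T$, and therefore under $t(T-I)$.

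\emph{4. The limit $t\to\infty$.} We have
\[
T_e=I+\frac1t\sum_{l\in I_e\cap S}\frac{a_{e,l}a_{e,l}\T}{\nu_{e,l}}+O(t^{-2}),
\qquad
t(T-I)\to H=\sum_{e=1}^P\sum_{l\in I_e\cap S}\frac{a_{e,l}a_{e,l}\T}{\nu_{e,l}} .
\]
Let $\bar W\subset V$ be the real subspace of limits of those elements of $W$ that have a finite limit. It is nonzero, since a nonzero rational vector times a suitable power of $t$ has a finite nonzero limit. It is invariant under $H$. Multiplying \eqref{eq:tie} for $e=e^*$ by $t$ and taking the limit gives
\[
\ip{v}{a_{e^*,i}}/\nu_{e^*,i}=\ip{v}{a_{e^*,j}}/\nu_{e^*,j}\qquad(v\in\bar W).
\]
The matrix $H$ is symmetric and positive definite on $V$, so $\bar W$ contains an eigenvector with positive eigenvalue. The blocks occurring in $H$ form the connected set $S$. Hence $(A,d)$ is resonant, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:energy}}\label{pf:energy}

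A tail of a run is a run, so we may take $k_0=0$. Define the affine functions $\phi_k(u)=G(x^k,x^{k+1};u)$, and put
\[
\kappa_k=\phi_k(u^k)=\kappa(x^k,u^k)\ge0,\qquad \kappa_*=\kappa(x^0,\gamma^{-1}).
\]
Apply Lemma \ref{lem:round} to the steps $\delta^l,\dots,\delta^{l+J}$ with $u=u^l$, and to the steps $\delta^0,\dots,\delta^J$ with $u=\gamma^{-1}$. For all $l,J\ge0$ this gives
\[
\sum_{j=1}^J\big(\phi_{l+j}(u^l)-\kappa_l\big)\le0,\qquad \sum_{j=0}^J\big(\phi_j(\gamma^{-1})-\kappa_*\big)\le0 .
\]
By Abel summation, a sum whose partial sums are all nonpositive stays nonpositive under positive decreasing weights. Hence
\begin{equation}\label{eq:abel}
\sum_{j=1}^J2^{-j}\phi_{l+j}(u^l)\le\kappa_l,\qquad\sum_{j=0}^J2^{-j}\phi_j(\gamma^{-1})\le2\kappa_* .
\end{equation}
By \eqref{eq:rec}, $\gamma^k=(u^k+\gamma^{k-1})/2$. So $\gamma^{k-1}$ is the convex combination
\[
\gamma^{k-1}=2^{-k}\gamma^{-1}+\sum_{l=0}^{k-1}2^{l-k}u^l .
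\]
Apply $\phi_k$, sum over $0\le k<k_1$, and use \eqref{eq:abel}:
\[
\sum_{k<k_1}\phi_k(\gamma^{k-1})\le2\kappa_*+\sum_{k<k_1}\kappa_k .
\]
Again by \eqref{eq:rec}, $r^k$ is the affine combination $\frac{1+\beta}{2\beta}u^k-\frac{1-\beta}{2\beta}\gamma^{k-1}$. Since $\beta\le1$,
\[
\sum_{k<k_1}\phi_k(r^k)\ge\sum_{k<k_1}\kappa_k-\frac{1-\beta}\beta\kappa_*\ge-\frac{1-\beta}\beta\kappa_* .
\]
Finally, expanding the square in $\Phi$ gives
\[
\Phi(x^k)-\Phi(x^{k+1})=\phi_k(r^k)+\tfrac12\|\delta^k\|_L^2-\tfrac12\|A\delta^k\|^2 .
\]
Summing over $k<k_1$ proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

There are finitely many slacks, and each is strictly increasing in $L_x$. Together with Lemma \ref{lem:chain}, this shows that all but finitely many $L_x$ have the following two properties.
\begin{enumerate}
\item[(P1)] For every $x\in X$, no slack of $x$ vanishes at $r(x)$.
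\item[(P2)] For some $N$, no chain of length $N$ has a proper real solution at $t=L_x$.
\end{enumerate}
The rest of the proof uses only Assumption \ref{asp}, (P1), (P2) and $L_i>\|A_i\|^2$. Let $\beta\le\frac12$, so that $\log(1+\beta)\ge\beta/2$.

By \eqref{eq:rec}, $\|\gamma^k\|\le\rho+(1+\beta)^{-k}\|\gamma^0\|$. After discarding the first $\lceil2\beta^{-1}\log(2+\|\gamma^0\|)\rceil$ iterations, we may therefore assume
\begin{equation}\label{eq:bdd}
\|\gamma^k\|\le\rho+1\qquad(k\ge0).
\end{equation}
Call iteration $k$ \emph{active} if $\delta^k\ne0$.

\medskip
\emph{1. The wait between active iterations.} By (P1), there is $\eta>0$ such that each slack of each $x$ has a constant nonzero sign on the ball $\|u-r(x)\|\le\eta$. Suppose $x^{k_0}=\dots=x^{k+1}=x$. By \eqref{eq:line},
\[
\|u^k-r(x)\|\le(2\rho+1)(1+\beta)^{-(k-k_0)},
\]
which is at most $\eta$ once $k-k_0\ge2\beta^{-1}\log((2\rho+1)/\eta)$. As iteration $k$ is inactive, Lemma \ref{lem:slack} shows that the slacks are nonnegative at $u^k$. They are then positive on the whole ball. While $x$ is unchanged, $u$ stays in the ball. By Lemma \ref{lem:slack} and induction, no later iteration is active.

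So there is a constant $C_1$ such that each active iteration comes within $C_1/\beta$ iterations of the previous one, or of the start. It remains to bound the number of active iterations, uniformly over runs that satisfy \eqref{eq:bdd} and have small $\beta$.

\medskip
\emph{2. A limiting trajectory.} Suppose there is no such bound. Then there is a sequence of runs satisfying \eqref{eq:bdd}, with $\beta\to0$, whose $m$th member has at least $m$ active iterations. Let $k_1<k_2<\cdots$ denote the active iterations of a run. By Step 1 and a diagonal argument, we may pass to a subsequence along which, for each fixed $j$:
\begin{itemize}
\item $x^{k_j}$ and $x^{k_j+1}$ are eventually independent of the run;
\item $\gamma^{k_j}$ and $\beta(k_j-k_1)$ have finite limits.
\end{itemize}
A \emph{burst} is a maximal set of indices $j$ for which $\beta(k_j-k_1)$ has the same limit. It consists of consecutive indices.

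Both $\|\gamma^{k+1}-\gamma^k\|$ and $\|u^k-\gamma^k\|$ are at most $\beta(2\rho+1)$. So $\gamma^{k_j}$ and $u^{k_j}$ have a common limit $\bar\gamma$ for all $j$ in a burst. Passing to the limit in the $x$-step gives, for every block $i$ and every $j$ in the burst,
\begin{equation}\label{eq:burst}
f_i(x_i^{k_j+1})-f_i(x_i^{k_j})+\ip{\bar\gamma}{A_i\delta_i^{k_j}}+\frac{L_i}2\|\delta_i^{k_j}\|^2\le0 .
\end{equation}
Thus $f_i+\ip{\bar\gamma}{A_i\,\cdot}$ strictly decreases whenever block $i$ moves. It follows that each burst is finite, and that a block which moves during a burst has nonzero net displacement.

Number the bursts $e=0,1,2,\dots$. Let $\tau_0<\tau_1<\cdots$ be their limits of $\beta(k_j-k_1)$, let $\bar\gamma_e$ be their limiting multipliers, and let $z^e$ be the point reached at the end of burst $e$. We show that $(z^e)$ is a chain with a proper solution at $t=L_x$.

\medskip
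\emph{3. The sequence $(z^e)$ is a chain.} Fix $e\ge1$. Let $k'$ be the last active iteration of burst $e-1$, and $k''$ the first of burst $e$. Then $x^k=z^{e-1}$ for $k'<k\le k''$, and $\beta(k''-k')\to\tau_e-\tau_{e-1}>0$. In particular $k''-k'\to\infty$. By Lemma \ref{lem:rest}, for all sufficiently late runs,
\begin{equation}\label{eq:zero}
\kappa(z^{e-1},\gamma^{k''-1})=0 .
\end{equation}
Suppose that no two of the blocks in which $z^e$ and $z^{e-1}$ differ are adjacent. Only these blocks move during the burst. So at each of its active iterations
\[
\|A\delta^k\|^2=\sum_i\|A_i\delta_i^k\|^2<\|\delta^k\|_L^2 .
\]
Theorem \ref{thm:energy}, applied from $k''$ to the end of the burst, and \eqref{eq:zero} give $\Phi(z^e)<\Phi(z^{e-1})$.

\medskip
\emph{4. A proper solution.} Put
\[
s_e=\exp(\tau_e)>0,\qquad v_e=s_e\big(\bar\gamma_e-r(z^e)\big).
\]
By \eqref{eq:line},
\[
\gamma^{k''}-r(z^{e-1})=(1+\beta)^{-(k''-k')}\big(\gamma^{k'}-r(z^{e-1})\big).
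\]
The scalar factor tends to $s_{e-1}/s_e$. In the limit,
\begin{equation}\label{eq:v}
s_e\big(\bar\gamma_e-r(z^{e-1})\big)=v_{e-1}.
\end{equation}
Subtracting \eqref{eq:v} from the definition of $v_e$ gives \eqref{eq:t1}.

Let $i\in I_e$, and let $\sigma$ be the slack of $z^{e-1}$ for block $i$ and $\xi=z_i^e$. Taking the limit in \eqref{eq:zero} gives $\kappa(z^{e-1},\bar\gamma_e)=0$, so $\sigma(\bar\gamma_e)\ge0$ by Lemma \ref{lem:slack}. On the other hand, sum \eqref{eq:burst} over the burst and use
\[
\sum_j\|\delta_i^{k_j}\|^2\ge\sum_j\|\delta_i^{k_j}\|_1\ge\|z_i^e-z_i^{e-1}\|_1 .
\]
This gives $\sigma(\bar\gamma_e)\le0$. Hence
\[
0=\sigma(\bar\gamma_e)=\ip{\bar\gamma_e-r(z^{e-1})}{a_{e,i}}+\alpha_{e,i}+L_x\nu_{e,i}.
\]
Multiplying by $s_e$ and using \eqref{eq:v} gives \eqref{eq:t2} with $t=L_x$. This contradicts (P2).

So there are $\beta_0>0$ and $M$ such that every run satisfying \eqref{eq:bdd} with $\beta\le\beta_0$ has at most $M$ active iterations. By Step 1, they all occur by iteration $MC_1/\beta$. Adding the discarded iterations proves the theorem.\qed

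\subsection{Proof of Theorem \ref{thm:generic}}\label{pf:generic}

There are countably many lists of directions and choices of $\mu,\mu'$. It suffices to show that each one gives resonance only on a null set.

(i) Let $\hat\Delta_\mu\in\R^p$ be the displacement of $\mu$, padded with zeros. Write
\[
\sum_\mu\hat\Delta_\mu\hat\Delta_\mu\T/\nu_\mu=RR\T,
\]
with $R$ of full column rank. The vector $\hat\Delta_\mu/\nu_\mu-\hat\Delta_{\mu'}/\nu_{\mu'}$ lies in the range of $R$. It is nonzero because the two blocks differ, so it equals $Rc$ for some $c\ne0$. Put $M=AR$, so that $H=MM\T$. If $v$ is as in Definition \ref{def:res}, then $M\T v$ is an eigenvector of $M\T M$ with positive eigenvalue, and it is orthogonal to $c$.

For a standard Gaussian matrix $M$, the positive eigenvalues of $M\T M$ are almost surely simple. By rotation invariance, each corresponding eigenline is uniformly distributed. Almost surely none is orthogonal to $c$. So the exceptional $M$ form a null set. Since $A\mapsto AR$ is a linear surjection, so do the exceptional $A$.

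(ii) Let $S$ be the connected set of blocks in the list, let $i\ne j$ be the blocks of $\mu,\mu'$, and let $Q=A_S\T A_S$. For $l\in S$, let $m_l>0$ be the sum of $|\Delta|$ over the listed directions in block $l$. Then $H=2\sum_{l\in S}m_lA_lA_l\T/d_l$.

Suppose $Hv=\lambda v$ with $\lambda>0$ and $v\ne0$, and suppose \eqref{eq:res} holds. Put $\zeta_l=m_l\ip{A_l}{v}/d_l$. Then $2A_S\zeta=\lambda v$, so $\zeta\ne0$, and
\begin{equation}\label{eq:zeta}
\zeta_i/m_i=\pm\zeta_j/m_j,\qquad 2m_l(Q\zeta)_l=\lambda d_l\zeta_l\quad(l\in S).
\end{equation}
Let $U$ be the support of $\zeta$. If $U=S$, the first relation is a nontrivial linear equation for $\zeta_U$. Otherwise, by connectedness, some $l\in S\setminus U$ is adjacent to a block in $U$, and $(Q\zeta)_l=0$ is such an equation. In both cases $\zeta_U$ lies in one of finitely many hyperplanes of $\R^U$ that do not depend on $d$. In particular $|U|\ge2$.

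Scale $v$ so that $\|\zeta\|=1$. For each hyperplane, the pairs $(\zeta_U,\lambda)$ with no zero entry and $\lambda>0$ lie in a manifold of dimension $(|U|-2)+1$. By \eqref{eq:zeta},
\[
d_l=\frac{2m_l(Q\zeta)_l}{\lambda\zeta_l}\qquad(l\in U).
\]
So $d_U$ lies in the image of this manifold under a smooth map, which is null in $\R^U$. By Fubini's theorem, the exceptional $d$ form a null set.\qed

\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}

Properties (P1) and (P2) depend on $L_x$ and $d$ only through $(L_1,\dots,L_K)$. Let $\mathcal B\subset(0,\infty)^K$ be the set where one of them fails. It is Borel, because (P1) fails on finitely many hyperplanes and (P2) fails on a countable intersection of semialgebraic sets. If $(A,d)$ is nonresonant, the ray through $d$ meets $\mathcal B$ in finitely many points. By Theorem \ref{thm:generic}(ii) and integration in polar coordinates, $\mathcal B$ is null. Outside $\mathcal B$, the proof of Theorem \ref{thm:main} applies.

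Let $z\in X$ differ from $x^*$ by $\pm1$ in coordinate $i$ only. Stationarity gives
\[
\Phi(z)-\Phi(x^*)\ge-\tfrac12\big(L_i-\|A_i\|^2\big)>-\omega,
\]
so $\Phi(z)\ge\Phi(x^*)$. Along coordinate $i$, the function $\Phi$ is convex on an integer interval. A local minimizer along that coordinate is therefore a global one.\qed

\subsection{Proof of Theorem \ref{thm:explicit}}\label{pf:explicit}

\emph{1. Flips occur near thresholds.} We have $\beta\le1$ because $\rho\ge\frac12$, and the initialization gives $\gamma^{-1}=0$. Put $u^{-1}=0$ and $\theta=4\beta\rho$. By \eqref{eq:slow} and $u^0=2\gamma^0$, we have $\|u^k-u^{k-1}\|\le\theta$ for all $k\ge0$.

Let $g_i(u)=c_i+\ip{A_i}{u}$. If $x_i^k=0$, then $g_i(u^{k-1})\ge-L_i/2$. This follows from the $x$-step for $k\ge1$, and from $c_i\ge0$ for $k=0$. A flip from $0$ to $1$ at iteration $k$ needs $g_i(u^k)\le-L_i/2$. The other direction is symmetric. So every variable that flips at iteration $k$ satisfies
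\begin{equation}\label{eq:near}
|g_i(u)\pm L_i/2|\le\theta
\end{equation}
at $u=u^k$, for one of the two signs.

\emph{2. Few variables flip together.} Fix a set $S$ of $2n+1$ variables and a sign for each. Among their columns, choose a basis of maximal volume for their span, indexed by $S'$. Then $|S'|\le n$. By Cramer's rule, every other column in $S$ is a combination of the basis with coefficients in $[-1,1]$.

Suppose some $u$ satisfies \eqref{eq:near} for all $i\in S$. Then for each $i\in S\setminus S'$, the number $L_i/2$ lies within $(n+1)\theta$ of a value determined by $(L_l)_{l\in S'}$. There are at least $n+1$ such indices, and the density of $L_i/2$ is at most $1$. So this event has probability at most $(2(n+1)\theta)^{n+1}$. A union bound over sets and signs gives
\[
(2K)^{2n+1}\big(2(n+1)\theta\big)^{n+1}\le(64nK^2\beta\rho)^{n+1}\le\varepsilon/2 .
\]
Outside this event, at most $2n$ variables flip in any iteration. Then $\|\delta^k\|_L^2-\|A\delta^k\|^2\ge\Lambda\|\delta^k\|^2$.

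Since $x^0$ minimizes $f$, we have $\kappa(x^0,0)=0$ and $\Phi(x^0)-\min_X\Phi\le\rho^2/2$. Theorem \ref{thm:energy} now gives $\sum_k\|\delta^k\|^2\le\rho^2/\Lambda$.

\emph{3. The number of iterations.} There are $K2^K$ slack values $L_i/2\pm g_i(r(x))$. With probability at least $1-\varepsilon/2$, all have modulus greater than $\eta=\varepsilon/(K2^{K+2})$. The slacks are $1$-Lipschitz in $u$, so Step 1 of Appendix \ref{pf:main} applies with this $\eta$. Each active iteration therefore comes within $O(\beta^{-1}(K+\log(2\rho/\varepsilon)))$ iterations of the previous one, or of the start. There are at most $\rho^2$ active iterations, which proves the bound.\qed

\end{document}
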